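# Width-Independent Depth Bounds for the Linear Response of Geometric Algebra Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Geometric Algebra Transformer (GATr) combines equivariant multivector features with dot-product attention. We show that this combination has a cost that additional channels cannot remove. We study the Jacobian of the network at a regular ring of $n$ bodies, assuming polynomially bounded activations and layer derivatives and no positional encodings. With a fixed number $H$ of heads, GATr needs $(1-o(1))\log n/\log(H+1)$ blocks, at any width, to capture a constant fraction of the response of one explicit pair interaction. A single message-passing layer computes this interaction exactly, and so does a single non-equivariant head with six value channels. The same depth bound holds for Newtonian motion near the ring, for generic star masses and most time horizons. Reproducing the inverse-square law within a constant factor takes $\Omega(\log n/\log\log n)$ heads in total. All three bounds are attained when the tokenwise maps are unrestricted and each body is given its perturbation and local frame.

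## 1 Introduction

Equilibria of physical systems are often symmetric, and much of what we want to know about them is a derivative. Stability and normal modes, for instance, are determined by the response to small perturbations. A general-purpose geometric network should be able to represent this response.

Brehmer et al. [1] proposed GATr as such a network. Unlike equivariant message-passing models, it lets tokens interact only through dot-product attention, which makes it far more scalable. Their first benchmark is a star with orbiting planets. We place $n$ planets on a regular ring and ask how large GATr must be to respond correctly when one of them is perturbed.

Our lower bounds allow any width and arbitrary differentiable equivariant maps on individual tokens. For networks without positional encodings whose activations and layer derivatives at the ring are polynomially bounded, we obtain three results.

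- **Alternating mode.** To capture a constant fraction of the response to the mass imbalance between even and odd planets, $L$ blocks of $H$ heads must satisfy $(H+1)^L\ge n^{1-o(1)}$. One layer suffices if we give up either equivariant hidden features or dot-product interactions.
- **$n$-body dynamics.** The same bound applies to the dependence of final on initial positions under Newtonian gravity, for generic star masses and most time horizons.
- **Newton's law.** Matching the inverse-square response within a constant factor takes $\Omega(\log n/\log\log n)$ heads, however they are distributed over blocks.

We give matching constructions for inputs that include local frames. We also determine what richer features would gain: with tensors up to a fixed order $\ell$, the base $H+1$ becomes $\ell H+1$.

## 2 Background

**Feature spaces.** The lower bounds use only rotations about the vertical axis. A *feature space of order $\ell$* is a finite-dimensional Euclidean space with an orthogonal representation $\rho(\theta)$ of these rotations whose entries are trigonometric polynomials of degree at most $\ell$. We take $\ell\ge1$. For complex angles,
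$$\|\rho(z)\|\le e^{\ell|\operatorname{Im}z|}.\tag{1}$$
Any number of scalar channels and multivector channels of $\mathbb G_{3,0,1}$ form a space of order 1.

**Equivariant attention networks.** A block maps token states $h_i$ to
$$h_i'=F(h_i,o_i^1,\dots,o_i^H),\qquad o_i^a=\sum_j\operatorname{Softmax}_j\!\big(q^a(h_i)\cdot k^a(h_j)\big)\,v^a(h_j).\tag{2}$$
Here $q^a,k^a,v^a,F$ are arbitrary equivariant maps between feature spaces of order $\ell$, differentiable at the states considered. A *network of order $\ell$* has $L$ such blocks, each with its own maps and between $1$ and $H$ heads, followed by an invariant scalar readout $y_i=y(h_i)$. We write $T$ for the total number of heads.

GATr is a network of order 1. Its linear layers, normalization, geometric products, gates and residual connections act on single tokens. Its distance-aware features consist of two scalars and a vector per channel. Its join uses one global number, the pseudoscalar component of the mean input, which does not change when masses or positions are perturbed. Multi-query attention and the Euclidean and conformal variants [2] are covered too.

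**Ring scenes.** Let $n\ge4$ be even and $\theta_j=2\pi j/n$. Planet $j\in\mathbb Z_n$ has initial state $\rho(\theta_j)\xi(u_j)$, where $\xi$ is a differentiable curve in a feature space. The number $u_j$ is a perturbation, such as a change of mass or height. There may also be *axis tokens*, such as a star, whose initial states are constant and rotation invariant. Tokens carry no index encodings.

We call the scene *framed* if each planet's state contains $u_j$ as a scalar, together with the unperturbed radial and tangential unit vectors $r_j,r_j'$, and if there is at most one axis token, marked by a scalar flag. Our constructions assume framed scenes. Our lower bounds hold for all ring scenes.

**Scale.** A network has *scale* $B\ge2$ if, at $u=0$, all queries, keys and values have norm at most $B$, and the derivatives of $\xi,q^a,k^a,v^a,F,y$ have operator norm at most $B$.

**Linear response.** The *response* of the network is $J(j)=\partial y_j/\partial u_0$ at $u=0$. By symmetry, the full Jacobian has entries $J(i-j)$. We compare it with a target response $J^*$ through
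$$\operatorname{Err}(J,J^*)=\|J-J^*\|_2^2\,/\,\|J^*\|_2^2 .$$
This is the relative mean squared error of the predicted change under independent random perturbations $u_j=\pm\delta$, as $\delta\to0$. Predicting no change gives error 1.

## 3 The response of an equivariant Transformer

### 3.1 Sparse and smooth parts

At $u=0$, the planet states in every layer are rotated copies of each other. The logits of a head are therefore a trigonometric polynomial of degree $\ell$ in the angle between two planets, whatever the number of channels. Such a head has at most $\ell$ peaks. A narrow peak sees few planets, and a broad peak erases fine detail.

To make this precise, fix integers $x,s\ge1$. We call a scalar-, vector- or matrix-valued function on $\mathbb Z_n$ *$\eta$-smooth* if, on every $x+1$ consecutive integers, it is uniformly within $\eta$ of a polynomial of degree less than $s$. Appendix A proves the following.

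**Proposition 1.** *Consider a network of order $\ell$ and scale $B$ on a ring scene. Let $\tau$ be an integer with*
$$\tau\ge\log\!\big(2Ln^3B^2(6HB^4)^L\big),\tag{3}$$
*and let $s=5\tau$. One can assign to each head at most $\ell$ arcs of $\mathbb R/n\mathbb Z$, its lobes, such that the following holds for every integer $x\ge1$ with $\lambda:=64\ell^2x\le n/4$.*

*Let $U_b\subset\mathbb Z_n$ consist of $0$ and the integers in those lobes of block $b$ that have length at most $\lambda$. Then $J=N+S$, where $N$ is supported on $U_1+\dots+U_L$ and $S$ is $n^{-2}$-smooth.*

In particular, the support of $N$ is covered by $(1+\ell H)^L$ arcs of length at most $L\lambda$. The smallest admissible $\tau$ is $O(L\log(nHB))$.

### 3.2 Attainable responses

Once $(1+\ell H)^L$ reaches $n$, the restriction disappears (Appendix C.1).

**Proposition 2.** *Fix $\ell$ and let $n$ be large. Suppose the scene is framed and $(1+\ell H)^L\ge n$. For every $J^*$ with $\|J^*\|_\infty\le1$, some network of order $\ell$ and scale $n^{O(\ell)}$, with at most $L$ blocks of at most $H$ heads, satisfies $\|J-J^*\|_\infty\le e^{-n}$. Its layers are $\mathrm E(3)$-equivariant.*

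## 4 Three problems on the ring

The lower bounds in this section are proved in Appendix B.

### 4.1 Alternating mode

Let $u_j$ perturb the mass of planet $j$, and consider
$$y_i^*=\frac1n\sum_j(-1)^{i-j}u_j,\qquad J^*(j)=\frac{(-1)^j}{n}.\tag{4}$$

**Theorem 1.** *There is an absolute constant $C$ such that every network of order $\ell$ and scale $B$ on a ring scene satisfies, for the target (4),*
$$\operatorname{Err}(J,J^*)\ \ge\ 1-C\ell^2L^2\log(nHB)\,\frac{(1+\ell H)^L}{n}.$$

Proposition 2 shows that this is sharp. Take framed scenes, fix $\ell$, and allow scale $n^A$ for a sufficiently large constant $A$. For fixed $H$, the least depth that achieves error $1/2$ is
$$L=(1+o(1))\,\frac{\log n}{\log(1+\ell H)}.$$
For fixed $L$, the least number of heads per block is $n^{1/L}$ up to a logarithmic factor.

**Message passing.** Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. Then $(-1)^{i-j}=\mathrm{Ch}_{n/2}(1-\|r_i-r_j\|^2/2)$. So (4) is one equivariant message-passing layer with scalar features and a distance-dependent filter.

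**Non-equivariant attention.** In a framed scene, raise each coordinate of $r_j-\mathrm i r_j'\in\mathbb C^3$ to the power $n/2$ and normalize the result to a unit vector $\zeta_j$. Since $r_j-\mathrm ir_j'=e^{\mathrm i\theta_j}(r_0-\mathrm ir_0')$, we have $\zeta_j=(-1)^j\zeta_0$.

A head with constant logits and values $u_j\zeta_j$, zero for the star, returns $o=\frac1n\sum_ju_j\zeta_j$ up to a known factor. Then $\operatorname{Re}\langle\zeta_i,o\rangle=y_i^*$. This uses one block, one head, six real value channels and scale $O(n)$, and it works for every position and orientation of the ring in space. It has the form (2), except that its tokenwise maps are not equivariant.

### 4.2 $n$-body dynamics

We next take the prediction task of [1] near the ring solution studied by Maxwell [3]. A star of mass $M$ rests at the origin, and $n$ planets of unit mass rotate rigidly on the unit circle. The gravitational constant is 1. Let $u_j$ be the initial height of planet $j$ above the orbital plane, let $y_j^*$ be its height at time $t$, and let $J_t^*$ be the resulting response.

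**Theorem 2.** *Fix $\ell$, $A$ and $\gamma>0$. There is a sequence $\varepsilon_n\to0$ such that, for all but countably many $M>0$, the following holds on a set of times $t>0$ of lower asymptotic density at least $1-\varepsilon_n$. Every network of order $\ell$ and scale $n^A$ with $(1+\ell H)^L\le n^{1-\gamma}$ has*
$$\operatorname{Err}(J,J_t^*)\ge1-\varepsilon_n .$$

We will see that $\|J_t^*\|_\infty\le1$, so Proposition 2 again gives a matching construction on framed scenes.

### 4.3 Newton's law

Finally, let $u_j$ again perturb the masses, and write $d_j=2\sin(\pi j/n)$. In absolute value, the response of the gravitational potential is $1/d_j$, and that of the tangential acceleration is $\cos(\pi j/n)/d_j^2$. A network that reproduces either within a constant factor satisfies, up to an overall sign,
$$K^{-1}(n/j)^\alpha\le J(j)\le K(n/j)^\alpha\qquad(1\le j\le n/4)\tag{5}$$
for a constant $K$ and $\alpha=1$ or $2$.

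**Theorem 3.** *Let $\alpha\in\{1,2\}$.*

*(a) Fix $\ell$, $A$ and $K$. Every network of order $\ell$ and scale $n^A$ that satisfies (5) on a ring scene has $T=\Omega(\log n/\log\log n)$.*

*(b) On framed scenes, a network of order 1 and scale $n^{O(1)}$ with $T=O(\log n/\log\log n)$ satisfies (5) with an absolute constant $K$.*

The direct construction uses one Gaussian-like head per octave of distance. Part (b), proved in Appendix C.2, saves a factor $\log\log n$ by sharpening all the Gaussians with a short shared stack of nearest-neighbour heads.

## 5 Related work

**Geometric algebra networks.** Brehmer et al. [1] classify the equivariant linear maps and explain why the join is needed. De Haan et al. [2] compare three algebras by their multilinear maps and their ability to attend by distance. These works ask which operations are available. We grant all equivariant tokenwise operations, so improving those primitives does not affect our bounds.

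**Symmetric inputs.** The closest work concerns equivariant networks on symmetric configurations. Smidt et al. [4] emphasize that features inherit the symmetry of the input, which is our starting point. Joshi et al. [5] and Cen et al. [6] show that low-order outputs fail to detect the orientation of regular polygons and polyhedra. Our targets are per-token scalars, which order-1 networks can approximate, and we determine the depth this takes. Other costs of enforcing equivariance have been found for two-layer ReLU networks [7] and for parameterizations of a single attention layer [8].

**Transformer lower bounds.** The bounds for one layer in [9, 10] and for multi-layer decoders in [11] trade against the embedding or head dimension. Ours apply to multi-layer unmasked attention at any dimension. In exchange, they assume equivariance and concern derivatives. We are not aware of an earlier width-independent depth bound for GATr.

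**Techniques.** Splitting a kernel into local and smooth parts goes back to Ewald summation and resembles sparse-plus-low-rank approximations of attention [12]. Using heads as shifts is due to Cordonnier et al. [13]. Approximating power laws by Gaussians is standard [14]. The count of scales in Appendix B.3 is a variant of a lemma of Goemans, reported by Radzik [15].

## 6 Discussion

At a symmetric ring, an equivariant head of order $\ell$ conveys fine detail from at most $\ell$ places. Up to logarithmic factors, the capacity of the network for such detail is $(1+\ell H)^L$. More heads, more blocks and higher-order features raise it, while more channels do not. Edge functions and symmetry-breaking hidden features both escape the bound.

Our results have limits. They concern derivatives at exactly symmetric scenes, and give no lower bound on the error for large perturbations or for the small random systems tested in [1]. Theorem 2 does not say how early the hard time horizons occur. The constructions choose their tokenwise maps freely and are not claims about training. We also do not know whether the dependence on $\log B$ in Theorem 1 can be removed.

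## A Structure of the response

We use two classical inequalities [16, Sec. 5.1].

- **Markov.** A real polynomial $P$ of degree at most $d$ satisfies $\max_I|P'|\le 2d^2|I|^{-1}\max_I|P|$ on every compact interval $I$.
- **Videnskii.** A real trigonometric polynomial $P$ of degree at most $\ell$ satisfies $\max_I|P'|\le2\ell^2\cot(\omega/2)\max_I|P|$ on $I=[-\omega,\omega]$, for $0<\omega\le1$.

Rescale the second inequality to period $n$ and use $\cot(\omega/2)\le2/\omega$. This gives
$$\max_I|P'|\le 8\ell^2|I|^{-1}\max_I|P|\qquad\text{whenever }|I|\le n/4.\tag{6}$$

### A.1 A single head

Let $\sigma$ be a real trigonometric polynomial of period $n$ and degree at most $\ell$, with $\sigma\le0$ at the integers. Its *lobes* are the components of $\{\sigma>-2\tau\}$ in $\mathbb R/n\mathbb Z$. There are at most $\ell$ of them, because $\sigma+2\tau$ either vanishes identically or has at most $2\ell$ zeros counted with multiplicity. A lobe is *short* if its length is at most $\lambda=64\ell^2x\le n/4$, and *long* otherwise.

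**Lemma 1.** *Let $W$ be an entire matrix- or vector-valued function, real on the real axis, with $\|W(z)\|\le\bar W e^{4\pi\ell|\operatorname{Im}z|/n}$ and period $n$. Set $f(j)=0$ on short lobes and $f(j)=e^{\sigma(j)}W(j)$ elsewhere. Then $f$ is $2\bar We^{-\tau}$-smooth, with $s=5\tau$.*

*Proof.* Let $X=[j_0,j_0+x]$. If $X$ meets no long lobe, then $\|f\|\le\bar We^{-2\tau}$ at its integers, and the zero polynomial works.

Otherwise choose $z_0\in X$ in a long lobe, and a closed interval $I\ni z_0$ of length $\lambda$ inside that lobe. Let $\mu=\max_I|\sigma|$. By (6), $|\sigma'|\le\mu/(8x)$ on $I$. Every point of $I$ is within distance 1 of an integer of $I$, where $|\sigma|\le2\tau$. Hence $\mu\le2\tau+\mu/8$, so $\mu\le3\tau$. Iterating (6) gives $|\sigma^{(m)}(z_0)|\le3\tau(8x)^{-m}$. By Taylor expansion, for all complex $z$,
$$|\sigma(z)-\sigma(z_0)|\le3\tau\big(e^{|z-z_0|/(8x)}-1\big).\tag{7}$$

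On $X$ the right side is at most $\tau/2$. If $X$ is not contained in the lobe, it contains a point where $\sigma=-2\tau$. Then $\sigma\le-\tau$ on $X$, and the zero polynomial works again.

If $X$ is contained in the lobe, then $f=e^\sigma W$ on $X$. On the disc $|z-z_0|\le4x$, we have $|\sigma|\le3\tau e^{1/2}\le5\tau$ by (7), and $\|W\|\le e^{\pi/16}\bar W$. By Cauchy's estimates, the Taylor polynomial of $e^\sigma W$ at $z_0$ of degree $s-1$ has error on $X$ at most
$$e^{\pi/16}\bar We^{5\tau}\sum_{m\ge5\tau}4^{-m}\le2\bar We^{-\tau}.\qquad\square$$

### A.2 Proof of Proposition 1

Write $\Gamma=6HB^4$, and let a dot denote $\partial/\partial u_0$ at $u=0$.

**Size of the derivatives.** For a head with attention weights $p_{ij}$,
$$\dot o_i=\sum_jp_{ij}\Big[\dot v_j+(v_j-o_i)\big(q_i\cdot\dot k_j+k_j\cdot\dot q_i\big)\Big].\tag{8}$$
So $\|\dot o_i\|\le5B^3\max_j\|\dot h_j\|$, and a block multiplies $\max_j\|\dot h_j\|$ by at most $B+5HB^4\le\Gamma$. After $b$ blocks, every token has $\|\dot h\|\le B\Gamma^b$.

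**One block as a convolution.** Blocks commute with rotations and with permutations of tokens. At $u=0$, therefore, every layer has $h_j=\rho(\theta_j)h_0$ for planets, and the states of axis tokens are fixed by all $\rho(\theta_j)$.

Write $\varrho(z)=\rho(-2\pi z/n)$, and let $g_b(j)=\varrho(j)\dot h_j$ after block $b$. Then $g_0$ is supported at $0$. Equation (8) and equivariance give
$$g_b(i)=W_0\,g_{b-1}(i)+\sum_a\sum_{j\in\mathbb Z_n}e^{\sigma_a(i-j)}W_a(i-j)\,g_{b-1}(j)+P_b(i).\tag{9}$$
We describe the three terms, suppressing the head index on $q,k,v,o$.

The first term collects the dependence of $F$ and of the queries on the planet's own state. It satisfies $\|W_0\|\le B+2HB^4$.

The second term comes from the keys and values of planets. Let $Z_a$ be the softmax denominator, which is the same for all planets. With derivatives taken at planet 0,
$$\sigma_a(z)=q_0\cdot\varrho(z)k_0-\log Z_a,$$
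$$W_a(z)=\frac{\partial F}{\partial o^a}\Big[\varrho(z)\,Dv+\big(\varrho(z)v_0-o_0\big)\,q_0^{\top}\varrho(z)\,Dk\Big].$$
We have $\sum_je^{\sigma_a(j)}\le1$. By (1), $W_a$ satisfies the hypothesis of Lemma 1 with $\bar W=3B^4$. We assign to head $a$ the lobes of $\sigma_a$, which do not depend on $x$.

The third term comes from the axis tokens $*$. It equals $P_b(z)=\sum_*C_*\,\varrho(z)\dot h_*$, where $C_*=\partial h_0'/\partial h_*$ and $\sum_*\|C_*\|\le3HB^4$. Lemma 1 with $\sigma=0$ shows that $P_b$ is $B\Gamma^be^{-\tau}$-smooth.

**Composition.** Split each kernel $e^{\sigma_a}W_a$ into its restriction to its short lobes and the rest. Then (9) becomes
$$g_b=N_b*g_{b-1}+S_b*g_{b-1}+P_b .$$
Here $N_b$ includes $W_0$, is supported on $U_b$, and has $\sum_j\|N_b(j)\|\le\Gamma$. By Lemma 1, $S_b$ is $\Gamma e^{-\tau}$-smooth.

Smoothness errors add under sums. Convolving an $\eta$-smooth function with any $g$ gives an $\eta\sum_j\|g(j)\|$-smooth function, because translates of polynomials are polynomials of the same degree. Hence $E_b=S_b*g_{b-1}+P_b$ is $2nB\Gamma^be^{-\tau}$-smooth. Unrolling the recursion gives
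$$g_L=N_L*\dots*N_1*g_0+\sum_{b=1}^LN_L*\dots*N_{b+1}*E_b .$$
The first term is supported on $U_1+\dots+U_L$, and the sum is $2nLB\Gamma^Le^{-\tau}$-smooth. Finally, $J=Dy\,g_L$ with $\|Dy\|\le B$, and (3) gives the claim. $\square$

## B Lower bounds

### B.1 Proof of Theorem 1

Take the smallest $\tau$ allowed by (3), and set $x=s$. If $\lambda>n/4$, the claimed bound is negative for large enough $C$, so assume $\lambda\le n/4$.

Call $j$ *bad* if $\{j,\dots,j+s\}$ meets the support of $N$. The number of bad sites is at most
$$\beta=(1+\ell H)^L(L\lambda+s+1)\le66\ell^2Ls\,(1+\ell H)^L .$$
We may assume $\beta\le n$.

Let $\Delta f(j)=(f(j)-f(j+1))/2$. This operator increases neither the Euclidean nor the maximum norm, and it fixes $J^*$. Its $s$-th power annihilates polynomials of degree less than $s$. So $|\Delta^sJ(j)|\le n^{-2}$ unless $j$ is bad. Since $\|J^*\|_2^2=1/n$,
$$\operatorname{Err}(J,J^*)\ge n\|\Delta^sJ-J^*\|_2^2\ge\Big(1-\frac\beta n\Big)\Big(1-\frac1n\Big)^2\ge1-\frac{\beta+2}n .$$
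The theorem follows from $s=O(L\log(nHB))$. $\square$

### B.2 Proof of Theorem 2

**The target.** Distances are constant along the ring solution, and vertical displacements change them only at second order. The linearized equations for the heights $z_j$ of the planets and $z_*$ of the star are thus
$$z_j''=M(z_*-z_j)+\sum_{k=1}^{n-1}\frac{z_{j+k}-z_j}{d_k^3},\qquad z_*''=\sum_j(z_j-z_*).$$
Solving in Fourier modes gives $J_t^*(j)=\frac1n\sum_{p=0}^{n-1}c_p\cos(p\theta_j)$. For $p\ne0$,
$$c_p=\cos\big(t\sqrt{M+\kappa_p}\big),\qquad\kappa_p=\sum_{k=1}^{n-1}\frac{1-\cos p\theta_k}{d_k^3}=\kappa_{n-p},$$
while $c_0=\big(n+M\cos(t\sqrt{M+n})\big)/(M+n)$. In particular $\|J_t^*\|_\infty\le1$.

**Lemma 2.** *For all but countably many $M>0$, the numbers $\sqrt{M+\kappa_p}$, $1\le p\le n/2$, are linearly independent over $\mathbb Q$.*

*Proof.* Let $\nu_p=\kappa_{p+1}-\kappa_p=\sum_k d_k^{-2}\sin((2p+1)\pi k/n)$. For $1\le p<n/2$,
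$$\nu_{p+1}-2\nu_p+\nu_{p-1}=-\sum_{k=1}^{n-1}\sin\frac{(2p+1)\pi k}n=-\cot\frac{(2p+1)\pi}{2n}<0 .$$
The piecewise linear interpolation of $\nu$ is therefore concave on $[0,n/2]$. It is positive at $0$, and it vanishes at $(n-1)/2$ because $\nu_{n/2}=-\nu_{n/2-1}$. Hence $\nu_p>0$ for $0\le p<n/2$, and $\kappa_1<\dots<\kappa_{n/2}$.

Consider a nontrivial rational combination of the square roots, with least index $p$. It is analytic for $M>-\kappa_p$, and its derivative is unbounded as $M\downarrow-\kappa_p$. So it is not identically zero and has countably many zeros. There are countably many combinations. $\square$

**Typical times.** Fix such an $M$. By the Kronecker–Weyl theorem, the $n/2$ phases $t\sqrt{M+\kappa_p}$ equidistribute on the torus. The times at which they lie in a given open set thus have lower density at least its measure. We may therefore treat $c_1,\dots,c_{n/2}$ as independent cosines of uniform angles, with mean 0 and variance $1/2$.

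Write $J_t^*=c_0/n+J^\circ$ with $J^\circ=\sum_{p=1}^{n/2}c_pe_p$. Here $e_p(j)=\frac2n\cos p\theta_j$ for $p<n/2$, and $e_{n/2}(j)=(-1)^j/n$. These vectors are orthogonal, and all have squared norm $2/n$ except the last, which has $1/n$.

All networks in the theorem have $L\le\log_2n$ and $H\le n$. A single $\tau=O(\log^2n)$ therefore satisfies (3) for all of them. Put $x=\lceil\log^3n\rceil$ and cut $\mathbb Z_n$ into segments of $x$ sites, the last possibly shorter. Let $\Pi$ be the orthogonal projection onto the functions that are polynomials of degree less than $s$ on each segment. Its rank is $O(n/\log n)$.

With probability $1-o(1)$,
$$\|J^\circ\|_2^2>\frac13,\qquad\|J^\circ\|_\infty^2<\frac{8\log n}n,\qquad\|\Pi J^\circ\|_2^2<\frac1{\sqrt{\log n}}.\tag{10}$$
The first inequality is the law of large numbers. The second follows from Hoeffding's inequality and a union bound, since $\sum_pe_p(j)^2\le2/n$. The third follows from the first-moment bound $\mathbb E\|\Pi J^\circ\|_2^2=\frac12\sum_p\|\Pi e_p\|_2^2\le\operatorname{rank}(\Pi)/n$. The conditions (10) are open and do not depend on the network.

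**The error.** Take a time satisfying (10) and any admissible network. Let $Y$ be the union of the segments that meet the support of $N$. Then
$$|Y|\le n^{1-\gamma}(L\lambda+2x+1)=O(n^{1-\gamma}\log^4n).$$
The map $Q=\mathbf 1_{Y^c}(I-\Pi)$ is an orthogonal projection that annihilates constants. Proposition 1 gives $\|QJ\|_2\le n^{-3/2}$, and (10) gives
$$\|J^\circ-QJ^\circ\|_2\le|Y|^{1/2}\|J^\circ\|_\infty+\|\Pi J^\circ\|_2=o(1).$$
Hence $\|J-J_t^*\|_2\ge\|QJ^\circ\|_2-\|QJ\|_2\ge\|J^\circ\|_2-o(1)$. Since $\|J_t^*\|_2^2\le\|J^\circ\|_2^2+1/n$ and $\|J^\circ\|_2^2>1/3$, the error is at least $1-o(1)$. All estimates are uniform in $M$ and in the network. $\square$

### B.3 Proof of Theorem 3(a)

Let $n$ be large. We may assume $T\le\log n$, so that we can take $s=O(\log^2n)$. Put $R=\lceil\log^5n\rceil$, and let $m\le\ell T$ be the total number of lobes.

In each lobe that contains an integer, choose one as its *anchor*. Let $\mathcal A\subset\mathbb Z_n$ be the set of subset sums of the anchors, represented in $(-n/2,n/2]$. An integer $e$ with $0\le e\le\log_Rn-2$ is an *occupied level* if $[R^e,R^{e+1})$ contains a lobe length or some $|a|$ with $a\in\mathcal A$.

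**At most $5m$ levels are occupied.** Lobe lengths occupy at most $m$. Suppose $\mathcal A$ occupies more than $4m$. Choosing levels of equal parity, we find $k=2m+1$ nonzero elements $a_i\in\mathcal A$ with $R|a_i|\le|a_{i+1}|$ and $R|a_k|\le n$.

Consider the $R^k$ sums $\sum_ic_ia_i$ with $c_i\in\{0,\dots,R-1\}$. The difference of two of them is nonzero, because its leading term dominates the others, and it has absolute value below $R|a_k|\le n$. So the sums are distinct modulo $n$. But each is a combination of the anchors with coefficients in $\{0,\dots,k(R-1)\}$. There are at most $(kR)^m\le R^{2m}<R^k$ such combinations, a contradiction.

**No three consecutive levels are unoccupied.** Suppose $e,e+1,e+2$ are unoccupied, and apply Proposition 1 with $x=R^{e+2}$. We have $\lambda<R^{e+3}\le n/4$, so every short lobe has length below $R^e$. Every point in the support of $N$ is then within $LR^e$ of $\mathcal A$. Its distance from $0$ is therefore either below $(L+1)R^e<x/R$ or at least $R^{e+3}-LR^e>x$.

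Thus, on the integers of $[x/R,x]$, the response $J$ is within $n^{-2}$ of a polynomial $P$ of degree less than $s$. Let $Q(z)=(z/n)^\alpha P(z)$. By (5), $1/(2K)\le Q\le2K$ at these integers.

Let $\mu=\max_{[0,x]}|Q|$ and $\delta=2(s+1)^2/R=o(1)$. By Markov's inequality, $Q$ changes by at most $\delta\mu$ over any distance $x/R$ in $[0,x]$. Every point of $[0,x]$ is that close to an integer of $[x/R,x]$. Hence $\mu\le2K+\delta\mu$, so $\mu\le4K$. Since $Q(0)=0$, we get $Q(x/R)\le4K\delta<1/(2K)$, a contradiction.

Together, the two claims give $\log_Rn\le15m+O(1)$. Hence $T=\Omega(\log n/\log\log n)$. $\square$

## C Constructions

In both constructions the attention weights do not depend on $u$, and the output is linear in $u$. A star, if present, is given value $0$ and logit $-n^3$ by means of its flag.

### C.1 Proof of Proposition 2

For $\theta=\theta_i-\theta_j$ we have $\cos\theta=r_i\cdot r_j$ and $\sin\theta=-r_i'\cdot r_j$. Every trigonometric polynomial of degree at most $\ell$ in $\theta$ is therefore the dot product of $\mathbf r_j=(1,r_j,\dots,r_j^{\otimes\ell})$ with an equivariant function of $(r_i,r_i')$.

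**One head performs $\ell$ shifts.** Let $D\subset\mathbb Z_n$ be a nonempty set of at most $\ell$ offsets. Use the logit
$$-n^{2\ell+3}\prod_{d\in D}\big(1-\cos(\theta-\theta_d)\big).$$
It vanishes if $i-j\in D$ and is at most $-n^3$ otherwise. For each stored scalar channel $w_j$, use the value $w_j\mathbf r_j$. By contracting the output, planet $i$ can weight the summands with any trigonometric polynomial of degree at most $\ell$. For $d\in D$, the weight
$$|D|\prod_{d'\in D\setminus\{d\}}\frac{1-\cos(\theta-\theta_{d'})}{1-\cos(\theta_d-\theta_{d'})}$$
isolates $w_{i-d}$. The resulting operator is within $n^{O(\ell)}e^{-n^3}$ of the exact shift, and all coefficients are $n^{O(\ell)}$.

**All shifts.** In block $b$, shift the stored channels by each offset $d(1+\ell H)^{b-1}<n$ with $1\le d\le\ell H$. Keep the old channels and those new ones whose total shift is below $n$. By expansion in base $1+\ell H$, planet $i$ holds all $u_{i-j}$ after at most $\min(L,\lceil\log_2n\rceil)$ blocks. The readout is $\sum_jJ^*(j)u_{i-j}$, and the accumulated error in the response is $n^{O(\ell)}e^{-n^3}\le e^{-n}$. $\square$

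### C.2 Proof of Theorem 3(b)

Throughout, $1\le j\le n/4$, and $c,C$ denote positive absolute constants. Suppose that for each power of two $v\le n$ we have a function with
$$0\le b_v(j)\le C\min\{1,(v/j)^4\},\qquad b_v(j)\ge c\ \text{ for }j\le v.\tag{11}$$
Then $\sum_v(n/v)^\alpha b_v$ satisfies (5). The term with $j\le v<2j$ gives the lower bound, and two geometric series give the upper bound.

**Gaussian heads.** A head with logit $\frac{n^2}{2\pi^2w^2}\,r_i\cdot r_j$ and value $u_j$ has, after rescaling, the response
$$f_w(j)=\exp\!\big(-(n/\pi w)^2\sin^2(\pi j/n)\big).$$
This lies between $e^{-(j/w)^2}$ and $e^{-(2j/\pi w)^2}$. Put $E=e^{\sqrt{\log n}}$. For $v<E$ and for $v>n/E$ we take $b_v=f_v$, which costs $O(\sqrt{\log n})$ heads.

**Sharing a head between scales.** Let $R=\lceil(\log n)^{1/6}\rceil$ and $k=16R^2$. For each remaining $v$, choose $w\in\{E,ER,ER^2,\dots\}$ with $v\le w\le Rv$. Only $O(\log n/\log\log n)$ values of $w$ occur. Choose an odd integer $m\in[2Rw/v,\,4Rw/v]$, so that $4m\le k$. With $G(z)=e^{-z^2}$, set
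$$b_v(j)=\Big(\frac{\mathrm{Ch}_m(y)}{my}\Big)^4G(z),\qquad z=\frac jw,\quad y=\frac z{4R}.$$

We check (11), noting that $j/(2v)\le my\le j/v$.

- If $y\le1$, then $|\mathrm{Ch}_m(y)|=|\sin(m\arcsin y)|\le\min\{1,my\}$.
- If $y>1$, then $\mathrm{Ch}_m(y)^4\le(2y)^{4m}\le e^{4my^2}\le e^{z^2}$, so $b_v(j)\le(my)^{-4}\le1$.
- If $j\le v$, then $my\le1$ and $z\le1$, so $b_v(j)\ge(2/\pi)^4e^{-1}$.

As $m$ is odd, $b_v$ is $G(z)$ times a polynomial in $z$ of degree at most $k$, with coefficients at most $k^{O(k)}$. Expanding in Hermite polynomials gives $b_v(j)=\sum_{i\le k}c_iG^{(i)}(j/w)$ with $|c_i|\le k^{O(k)}$.

**Replacing derivatives by differences.** We have $f_w(j)=\Phi(j/w)$, where $\Phi(z)=\exp(-\epsilon^{-2}\sin^2\epsilon z)$ and $\epsilon=\pi w/n\le\pi R/E$. Let $z_0=j/w$, so that $\epsilon z_0\le\pi/4$.

On the disc $|z-z_0|\le2$, the functions $\epsilon^{-2}\sin^2\epsilon z$ and $z^2$ differ by at most $C\epsilon^2|z|^4$. Both have real part at least $cz_0^2-C$, because $\epsilon^{-1}\sin\epsilon z=\epsilon^{-1}\sin\epsilon z_0+O(1)$. On this disc, therefore,
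$$|\Phi-G|\le C\epsilon^2e^{-cz_0^2},\qquad|G|\le Ce^{-cz_0^2}.$$

Let $\nabla g(j)=w\,(g(j+1)-g(j))$. Then $\nabla^if_w(j)$ is an average of $\Phi^{(i)}$ over $[z_0,z_0+i/w]$, and $i/w\le1$ for $i\le k$. Cauchy's estimates give
$$|\nabla^if_w(j)-G^{(i)}(z_0)|\le C\,(i+1)!\,(\epsilon^2+i/w)\,e^{-cz_0^2}.$$
Hence $\sum_ic_i\nabla^if_w$ differs from $b_v$ by at most
$$k^{O(k)}E^{-1}e^{-c(j/w)^2}\le k^{O(k)}E^{-1}R^4\min\{1,(v/j)^4\}.$$
Since $k\log k=o(\sqrt{\log n})$, the prefactor tends to zero. After weighting and summing over $v$, the error is $o((n/j)^\alpha)$, so (5) is preserved.

**The network.** The first block contains all Gaussian heads. Each of $k$ further blocks has one head, which shifts all channels by one site as in Appendix C.1, so that the block can form and store the next differences. The readout takes the linear combination above. The inexact shifts contribute an error of $n^{O(k)}e^{-n^3}$, which is negligible. The scale is $n^{O(1)}$, and the number of heads is
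$$O(\sqrt{\log n})+O(\log n/\log\log n)+k=O(\log n/\log\log n).\qquad\square$$
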